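\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hW}{\hat{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\hO}{\hat{\Omega}}

\begin{document}

\title[A Short Verification with Habit Formation and Partial Observations]
{A Short Verification of Optimal Portfolio-Consumption Choices with Habit Formation and Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of X.~Yu's verification theorem for a power utility investor who forms addictive linear habits and cannot observe the Ornstein-Uhlenbeck drift of the stock. As in that theorem, the initial wealth must exceed the cost of subsistence consumption. One argument covers all exponents $p<0$, and all $0<p<1$ for which the Riccati equation defining the explicit solution does not explode within the horizon. Two further parameter restrictions of the original theorem are thereby removed. The proof rests on the tangent line inequality and on a single integrability estimate, obtained from one application of It\^o's formula.
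\end{abstract}


\maketitle

\section{Introduction}

An investor with linear habit formation values only the excess of the consumption rate $c_t$ over a standard of living $Z_t$ built up by earlier consumption. Preferences of this kind were used in \cite{Con} to address the equity premium puzzle. For complete markets, optimal policies were characterized in \cite{DZ}, and \cite{SS} showed that a linear change of variables removes the habit. Explicit solutions under mean-reverting returns are given in \cite{KO} and \cite{Wac} without habits and in \cite{Munk} with habits. For unobserved returns, see \cite{Lak} and \cite{Bre}.

Yu \cite{Yu} combined addictive habits with an unobserved Ornstein-Uhlenbeck drift, and solved the Hamilton-Jacobi-Bellman (HJB) equation explicitly for the utility $x^p/p$. The main result there, \cite[Theorem 3.1]{Yu}, verifies that this solution is the value function and identifies the optimal policies. Its proof first derives a state constraint by a change of measure, and then splits according to the sign of $p$. The case $p<0$ uses a perturbation of the initial wealth and bounds on running maxima. The case $0<p<1$ uses two parabolic comparison arguments and the inequalities of Doob, Burkholder-Davis-Gundy and Gronwall, and it requires two extra restrictions on the parameters. A variant with $p<0$ and no terminal wealth is treated in \cite{YY}, again through the HJB equation.

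This paper has two contributions. First, we prove the whole theorem by one short argument for both signs of $p$. The marginal utility of the candidate policy is proportional to the price of consumption, so by concavity it is enough to show that the candidate spends the entire budget and that no policy spends more. Both facts come from Lemma \ref{lem:key}, which is proved by applying It\^o's formula to one explicit function. We do not need the state constraint, a change of measure, a martingale representation or a Feynman-Kac formula. Second, the two extra restrictions disappear. Besides the initial budget condition, we assume only that $p<0$, or that $0<p<1$ and the Riccati equation in the explicit solution does not explode. Apart from the Kalman-Bucy theorem, which sets up the model, the proof uses only basic It\^o calculus and elementary ODE theory.

The ingredients are classical, and only their combination into this proof is claimed here. Comparing policies through a budget constraint is the martingale method of \cite{KLS} and \cite{CH}. Our treatment of the habit is a pathwise form of the transformation in \cite{SS}, and the candidate wealth is written as in \cite{Wac} and \cite{Munk}. Lemma \ref{lem:key} is a version of the linear growth criterion of Bene\v{s} \cite{Benes} that allows for consumption. Its proof merges the weighted second moment and entropy estimates known for that criterion (see \cite[Section 4.1]{Bens} and \cite{KL}) into one Lyapunov function. The closest verification results without habits are \cite{HK} and \cite{BDS} under full information, and \cite{CHN}, which treats terminal wealth under both full and partial information. The reduction of optimality to a martingale property is common to this literature; see also \cite[Theorem 4.1]{AGHH}. In \cite[Theorem 3.2]{CHN}, as in \cite{Yu}, that property is obtained from higher moments, which leads to parameter restrictions. An $x\log x$ bound suffices, and in the present model it needs no such restriction.

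Section \ref{sec:model} describes the market and the habit. Section \ref{sec:problem} sets up the filtered problem, constructs the explicit solution and states the theorem, which is proved in Section \ref{sec:proof}. Appendix \ref{app} relates our assumption to the closed form used in \cite{Yu}.

\section{The Market and the Habit Formation Process}\label{sec:model}

We work with the model of \cite{Yu} on a finite horizon $[0,T]$. The bond price equals $1$, and the stock price $S$ and its drift $\mu$ follow
\[
dS_t=\mu_tS_t\,dt+\sigma_SS_t\,dW_t,\qquad
d\mu_t=\lambda(\bar\mu-\mu_t)\,dt+\sigma_\mu\,dW^{\mu}_t .
\]
The Brownian motions $W$ and $W^\mu$ have correlation $\rho\in[-1,1]$ and are independent of $\mu_0\sim\mathrm N(\eta_0,\theta_0)$. The constants satisfy $S_0>0$, $\sigma_S>0$, $\lambda\ge0$, $\sigma_\mu\ge0$ and $\bar\mu\in\mathbb R$. (Positivity of $\sigma_S$ is implicit in \cite{Yu}, whose formulas divide by it.)

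Holding the amount $\pi_t$ in the stock and consuming at rate $c_t\ge 0$ produces the wealth $X$ and the habit $Z$ given by
\begin{align}
dX_t&=\pi_t\,\frac{dS_t}{S_t}-c_t\,dt, & X_0&=x_0>0,\label{wealth}\\
dZ_t&=\big(\delta(t)c_t-\alpha(t)Z_t\big)\,dt, & Z_0&=z_0\ge0,\label{habit}
\end{align}
where $\alpha$ and $\delta$ are nonnegative continuous functions. Define
\[
m(t)\triangleq\int_t^T\exp\Big(\int_t^s\big(\delta(u)-\alpha(u)\big)du\Big)ds,\qquad
w(t)\triangleq1+\delta(t)m(t),\qquad y_0\triangleq x_0-m(0)z_0 .
\]
Since $m'=-1-(\delta-\alpha)m$, the product rule gives the pathwise identity
\begin{equation}\label{mZ}
d\big(m(t)Z_t\big)=\big[w(t)(c_t-Z_t)-c_t\big]\,dt,\qquad m(T)=0 .
\end{equation}
Thus $m(0)z_0$ is the cost of subsistence consumption, and $w(t)$ is the cost of one unit consumed above the habit at time $t$.

\section{The Optimization Problem under Partial Observations}\label{sec:problem}

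\subsection{Filtering and Admissible Policies}
Let $(\mathcal F^S_t)$ be the augmented filtration of $S$. All notions of adaptedness, stopping time and martingale below refer to it. By the Kalman-Bucy theorem \cite[Theorems 7.12 and 10.3]{LS}, the estimate $\hmu_t=\E[\mu_t\,|\,\mathcal F^S_t]$ satisfies $\hmu_0=\eta_0$ and
\begin{equation}\label{filter}
\frac{dS_t}{S_t}=\hmu_t\,dt+\sigma_S\,d\hW_t,\qquad
d\hmu_t=\lambda(\bar\mu-\hmu_t)\,dt+\gamma(t)\,d\hW_t,\qquad
\gamma(t)\triangleq\frac{\hO(t)+\sigma_S\sigma_\mu\rho}{\sigma_S}.
\end{equation}
Here $\hW$ is an $(\mathcal F^S_t)$-Brownian motion, and the conditional variance $\hO\ge 0$ is the deterministic solution on $[0,T]$ of
\begin{equation}\label{variance}
\hO'=\sigma_\mu^2-2\lambda\hO-\gamma^2,\qquad \hO(0)=\theta_0 .
\end{equation}
In particular, $\gamma$ is continuous and bounded.

A progressively measurable pair $(\pi,c)$ belongs to the admissible set $\mathcal A$ if, almost surely, $\int_0^T(\pi_t^2+c_t)\,dt<\infty$, and $c_t\ge Z_t$ and $X_t\ge0$ for $0\le t\le T$. Fix $p<1$ with $p\ne0$, and let $U(x)=x^p/p$, with $U(0)=-\infty$ if $p<0$. The value function is
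\begin{equation}\label{problem}
v(x_0,z_0,\eta_0,\theta_0)\triangleq\sup_{(\pi,c)\in\mathcal A}
\E\Big[\int_0^TU(c_t-Z_t)\,dt+U(X_T)\Big].
\end{equation}
The expectation is well defined because $U$ does not change sign.

\subsection{The Explicit Solution}
Put
\[
r\triangleq\frac1{1-p},\qquad q\triangleq\frac{r(r-1)}{2\sigma_S^2},\qquad
\beta(t)\triangleq-\lambda+\frac{(r-1)\gamma(t)}{\sigma_S}.
\]
Note that $r-1=p/(1-p)$, so $q$ has the sign of $p$. For each $s\in[0,T]$, let $A(t,s)$, $B(t,s)$ and $C(t,s)$ vanish at $t=s$ and solve, backwards in $t\in[0,s]$,
\begin{align}
A_t+2\gamma^2A^2+2\beta A+q&=0,\label{odeA}\\
B_t+(2\gamma^2A+\beta)B+2\lambda\bar\mu A&=0,\label{odeB}\\
C_t+\tfrac12\gamma^2(B^2+2A)+\lambda\bar\mu B&=0.\label{odeC}
\end{align}
These are the equations (3.19)--(3.21) of \cite{Yu}.

\begin{assumption}\label{ass}
Either $p<0$, or $0<p<1$ and, for each $s\in[0,T]$, the solution $A(\cdot,s)$ of \eqref{odeA} is bounded above on its maximal interval of existence in $[0,s]$.
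\end{assumption}

With $F(t,s,\eta)\triangleq\exp\big(A(t,s)\eta^2+B(t,s)\eta+C(t,s)\big)$, define
\begin{align}
N(t,\eta)&\triangleq\int_t^Tw(s)^{1-r}F(t,s,\eta)\,ds+F(t,T,\eta),\label{N}\\
V(t,x,z,\eta)&\triangleq N(t,\eta)^{1-p}\,\frac{(x-m(t)z)^p}{p},\qquad x>m(t)z.\label{V}
\end{align}
The function $V$ is the solution of the HJB equation found in \cite[(3.29)]{Yu}. We will not use that equation, only the following facts about $N$.

\begin{lemma}\label{lem:N}
Under Assumption \ref{ass}, $N$ is a well defined positive $C^{1,2}$ function on $[0,T]\times\mathbb R$ with $N(T,\cdot)=1$. It satisfies
\begin{equation}\label{pde}
\mathcal LN\triangleq N_t+\tfrac12\gamma^2N_{\eta\eta}+(\lambda\bar\mu+\beta\eta)N_\eta+q\eta^2N=-w^{1-r},
\end{equation}
and $|N_\eta|\le K(1+|\eta|)N$ for some constant $K$.
\end{lemma}

\begin{proof}
As long as $A(\cdot,s)$ exists, variation of constants in \eqref{odeA} gives
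\[
A(t,s)=q\int_t^s\exp\Big(2\int_t^u\big[\beta(\ell)+\gamma(\ell)^2A(\ell,s)\big]d\ell\Big)du ,
\]
so $A$ has the sign of $p$. If $p<0$, the same formula then gives $|A|\le|q|Te^{2T\max|\beta|}$. If $p>0$, then $A(\cdot,s)$ is nonnegative and bounded above. In both cases it cannot explode, so it exists on $[0,s]$. So do $B$ and $C$, because \eqref{odeB} is linear in $B$ and \eqref{odeC} is an integration. By continuous dependence on the initial time $s$, the three functions and their $t$-derivatives are continuous, hence bounded, on $\{0\le t\le s\le T\}$.

For fixed $s$, the quotient $\mathcal LF/F$ is a quadratic polynomial in $\eta$ whose coefficients are the left sides of \eqref{odeA}--\eqref{odeC}. Hence $\mathcal LF=0$. As $F(t,t,\eta)=1$, differentiating \eqref{N} gives \eqref{pde}. The last bound follows from $F_\eta=(2A\eta+B)F$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}[The Verification Theorem]\label{main}
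Suppose that $x_0>m(0)z_0$ and that Assumption \ref{ass} holds. Then
\[
v(x_0,z_0,\eta_0,\theta_0)=V(0,x_0,z_0,\eta_0).
\]
The supremum in \eqref{problem} is attained by a pair $(\pi^*,c^*)\in\mathcal A$ that is unique up to $dt\otimes d\mathbb P$-null sets. In terms of its wealth $X^*$ and habit $Z^*$, it has the feedback form
\begin{align}
\pi^*_t&=\Big[\frac{\hmu_t}{(1-p)\sigma_S^2}+\frac{\hO(t)+\sigma_S\sigma_\mu\rho}{\sigma_S^2}\,
\frac{N_\eta(t,\hmu_t)}{N(t,\hmu_t)}\Big]\big(X^*_t-m(t)Z^*_t\big),\label{optpi}\\
c^*_t&=Z^*_t+\frac{X^*_t-m(t)Z^*_t}{\big(1+\delta(t)m(t)\big)^{\frac1{1-p}}N(t,\hmu_t)}.\label{optc}
\end{align}
The optimal wealth is
\begin{equation}\label{optX}
X^*_t=\big(x_0-m(0)z_0\big)\frac{N(t,\hmu_t)}{N(0,\eta_0)}
\exp\Big(\int_0^t\frac{\hmu_u^2}{2(1-p)\sigma_S^2}\,du+\int_0^t\frac{\hmu_u}{(1-p)\sigma_S}\,d\hW_u\Big)+m(t)Z^*_t .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
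This contains \cite[Theorem 3.1]{Yu}. Assumption 3.1 of that paper is $p<0$. Its Assumption 3.2, for $0<p<1$, requires among other things that $A$ have an upper bound $\bar K_1$ on $\{0\le t\le s\le T\}$, which already gives our assumption (see also Appendix \ref{app}). It further requires
\begin{equation}\label{extra}
\frac{2p^2+p}{(1-p)^2}<\frac{\lambda^2\sigma_S^4}{4(\Theta+\sigma_S\sigma_\mu\rho)^2},\qquad
\bar K_1<\frac{\lambda\sigma_S^2}{4(\Theta+\sigma_S\sigma_\mu\rho)^2},
\end{equation}
where $\Theta$ is the larger of $\theta_0$ and the long-time limit of $\hO$. Neither inequality is needed here. Without our assumption, on the other hand, the formula \eqref{N} for $N(0,\cdot)$ is not defined.
\end{remark}

\section{Proof of the Verification Theorem}\label{sec:proof}

We begin with the only integrability estimate of the proof.

\begin{lemma}\label{lem:key}
Let $R$ be a positive It\^o process with $R_0$ constant and
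\[
dR_t=-g_t\,dt+R_th_t\,d\hW_t,\qquad g_t\ge0,\qquad |h_t|\le K(1+|\hmu_t|),
\]
for some constant $K$. Then $\E\big[R_T+\int_0^Tg_t\,dt\big]=R_0$.
\end{lemma}

\begin{proof}
Apply It\^o's formula, with \eqref{filter}, to
\[
\Phi\triangleq(1+R)\log(1+R)+R\,(1+\hmu^2).
\]
This expression increases with $R$, so the terms containing $g$ are nonpositive. The drift of $\Phi$ is therefore at most
\[
\frac{R^2h^2}{2(1+R)}+R\big[2\lambda\hmu(\bar\mu-\hmu)+\gamma^2+2\gamma h\hmu\big]
\le K'R\,(1+\hmu^2)\le K'\Phi
\]
for a constant $K'>0$. Hence $e^{-K't}\Phi_t$ is a nonnegative local supermartingale, and
\[
\E\big[(1+R_\tau)\log(1+R_\tau)\big]\le\E[\Phi_\tau]\le e^{K'T}\Phi_0
\]
for every stopping time $\tau\le T$. So the variables $R_\tau$ are uniformly integrable. If $\tau_n\uparrow T$ localizes $\int Rh\,d\hW$, then $\E[R_{\tau_n}+\int_0^{\tau_n}g_t\,dt]=R_0$. Let $n\to\infty$, using uniform integrability in the first term and monotone convergence in the second.
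\end{proof}

Now set
\[
\xi_t\triangleq\frac{\hmu_t}{\sigma_S},\qquad
\tW_t\triangleq\hW_t+\int_0^t\xi_u\,du,\qquad
H_t\triangleq\exp\Big(-\int_0^t\xi_u\,d\hW_u-\frac12\int_0^t\xi_u^2\,du\Big),
\]
so that \eqref{wealth} reads $dX=-c\,dt+\sigma_S\pi\,d\tW$. Since $dH=-H\xi\,d\hW$, the product rule shows that
\begin{equation}\label{deflate}
dP=-\phi\,dt+\psi\,d\tW\quad\text{implies}\quad d(HP)=-H\phi\,dt+H(\psi-\xi P)\,d\hW .
\end{equation}

\begin{lemma}\label{lem:budget}
For every $(\pi,c)\in\mathcal A$, the cost $D\triangleq\int_0^TH_tw(t)(c_t-Z_t)\,dt+H_TX_T$ satisfies $\E[D]\le y_0$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:key} with $R=H$ and $g=0$ gives $\E[H_T]=1$, so the positive local martingale $H$ is a martingale. Let $G_t\triangleq X_t+\int_0^tc_u\,du$. Integrating \eqref{mZ} gives
\[
G_T=m(0)z_0+\int_0^Tw(t)(c_t-Z_t)\,dt+X_T .
\]
By Tonelli's theorem and the martingale property of $H$, it follows that $\E[H_TG_T]=m(0)z_0+\E[D]$. On the other hand, $HG$ is a nonnegative local martingale by \eqref{deflate}, so $\E[H_TG_T]\le x_0$.
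\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Throughout, $N$ and its derivatives are evaluated at $(t,\hmu_t)$ unless other arguments are shown.

\smallskip
\emph{Step 1: The candidate is admissible.}
Let $\kappa\triangleq y_0/N(0,\eta_0)>0$, and define the positive continuous processes
\[
L\triangleq\kappa H^{-r},\qquad Y\triangleq LN,\qquad \zeta\triangleq w^{-r}L .
\]
In terms of $\tW$,
\[
dL=L\big(q\hmu^2\,dt+r\xi\,d\tW\big),\qquad
d\hmu=\big[\lambda(\bar\mu-\hmu)-\gamma\xi\big]dt+\gamma\,d\tW .
\]
Since $\lambda(\bar\mu-\hmu)-\gamma\xi+r\gamma\xi=\lambda\bar\mu+\beta\hmu$, It\^o's formula and \eqref{pde} give
\begin{equation}\label{dY}
dY=L\,\mathcal LN\,dt+L(r\xi N+\gamma N_\eta)\,d\tW=-w\zeta\,dt+\sigma_S\pi^*\,d\tW,
\end{equation}
where $\pi^*\triangleq(r\xi+\gamma N_\eta/N)Y/\sigma_S$. Let $Z^*\ge0$ solve the linear ODE
\begin{equation}\label{Zstar}
dZ^*=\big[(\delta-\alpha)Z^*+\delta\zeta\big]dt,\qquad Z^*_0=z_0,
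\end{equation}
and put $c^*\triangleq Z^*+\zeta$ and $X^*\triangleq Y+mZ^*$. Then $Z^*$ is the habit \eqref{habit} of $c^*$. Adding \eqref{mZ} to \eqref{dY} gives $dX^*=-c^*dt+\sigma_S\pi^*d\tW$, and $X^*_0=x_0$. So $X^*$ is the wealth of $(\pi^*,c^*)$. All these processes are adapted and continuous, with $c^*>Z^*$ and $X^*>mZ^*\ge0$. Hence $(\pi^*,c^*)\in\mathcal A$. Because $Y=X^*-mZ^*$, the formulas \eqref{optpi}--\eqref{optX} restate the definitions of $\pi^*$, $c^*$ and $X^*$.

\smallskip
\emph{Step 2: The candidate spends the whole budget.}
By \eqref{deflate} and \eqref{dY}, the process $R=HY$ satisfies
\[
dR=-Hw\zeta\,dt+R\Big[(r-1)\xi+\gamma\frac{N_\eta}{N}\Big]d\hW,\qquad R_0=y_0,\qquad R_T=H_TX^*_T .
\]
By Lemma \ref{lem:N}, the bracket is bounded in absolute value by a constant times $1+|\hmu|$. Lemma \ref{lem:key} therefore shows that the cost $D^*$ of $(\pi^*,c^*)$ satisfies $\E[D^*]=y_0$.

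\smallskip
\emph{Step 3: The candidate is optimal.}
As $r(1-p)=1$ and $X^*_T=L_T$,
\[
U'(\zeta_t)=\kappa^{p-1}H_tw(t),\qquad U'(X^*_T)=\kappa^{p-1}H_T .
\]
Since $U$ is strictly concave and $U(y)=yU'(y)/p$,
\[
U(x)\le U'(y)\Big(\frac yp+x-y\Big),\qquad x\ge0,\ y>0,
\]
with equality exactly when $x=y$. Given $(\pi,c)\in\mathcal A$, apply this to $(x,y)=(c_t-Z_t,\zeta_t)$ and to $(x,y)=(X_T,X^*_T)$. We obtain
\begin{equation}\label{tangent}
\int_0^TU(c_t-Z_t)\,dt+U(X_T)\le\kappa^{p-1}\Big(\frac{D^*}{p}+D-D^*\Big).
\end{equation}
By Lemma \ref{lem:budget} and Step 2, the right side is integrable, and its expectation is at most
\[
\kappa^{p-1}\,\frac{y_0}{p}=N(0,\eta_0)^{1-p}\,\frac{y_0^p}{p}=V(0,x_0,z_0,\eta_0).
\]
For $(\pi^*,c^*)$ both inequalities are equalities. So this pair is optimal, and $v(x_0,z_0,\eta_0,\theta_0)=V(0,x_0,z_0,\eta_0)$.

\smallskip
\emph{Step 4: Uniqueness.}
Any optimal pair has $\E[D]=y_0$ and almost sure equality in \eqref{tangent}. Hence $X_T=X^*_T$, and $c-Z=\zeta$ almost everywhere. Then $Z$ solves \eqref{Zstar}, so $Z=Z^*$ and $c=c^*$ almost everywhere. Let $G$ and $G^*$ be the processes attached to the two pairs in the proof of Lemma \ref{lem:budget}. The nonnegative local martingales $HG$ and $HG^*$ start at $x_0$ and have the same terminal value, whose mean is $x_0$. They are therefore martingales and coincide. Taking the quadratic variation of $G-G^*=\sigma_S\int(\pi-\pi^*)\,d\tW$ gives $\pi=\pi^*$ almost everywhere.
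\end{proof}

\appendix
\section{The Auxiliary ODE with Constant Coefficients}\label{app}

Following \cite{Bre}, the paper \cite{Yu} writes $A$ as $r\varphi$, where $\varphi\triangleq a/(1-2a\hO(t))$ and $a(t,s)$ solves \cite[(3.22)]{Yu}, that is,
\[
a_t=2\lambda a-2\sigma_\mu^2a^2-\frac{r-1}{2\sigma_S^2}\,(1+2\sigma_S\sigma_\mu\rho\,a)^2,\qquad a(s,s)=0 .
\]
Assumption 3.2 of \cite{Yu} requires $a$ to be bounded, and its upper bound on $A$ may be read as a bound on the expression $r\varphi$. We check that this reading also implies Assumption \ref{ass}.

Wherever $1-2a\hO\neq0$, equation \eqref{variance} and the relation $\sigma_S\sigma_\mu\rho=\sigma_S\gamma-\hO$ give
\[
\varphi_t=\frac{a_t+2a^2\hO'}{(1-2a\hO)^2}
=2\lambda\varphi-2\gamma^2\varphi^2-\frac{r-1}{2\sigma_S^2}(1+2\sigma_S\gamma\varphi)^2
=-2r\gamma^2\varphi^2-2\beta\varphi-\frac qr ,
\]
so $r\varphi$ solves \eqref{odeA}. The denominator $1-2a\hO$ equals $1$ at $t=s$. If it had a largest zero $t_0\in[0,s)$, then $a(t_0,s)>0$ and $\varphi\to+\infty$ as $t\downarrow t_0$, contrary to the upper bound. Hence $A=r\varphi$ on all of $[0,s]$, and Assumption \ref{ass} holds.

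The same formula shows that Theorem \ref{main} covers cases outside \cite{Yu}. Take $0<p<1$ and a constant unknown drift, so that $\lambda=\sigma_\mu=0$ and $\theta_0>0$. Both inequalities in \eqref{extra} then fail. But
\[
a(t,s)=\frac{(r-1)(s-t)}{2\sigma_S^2},\qquad \hO(t)=\frac{\theta_0\sigma_S^2}{\sigma_S^2+\theta_0t},
\]
so $1-2a\hO$ stays positive, and Assumption \ref{ass} holds, whenever $p\,\theta_0T<(1-p)\sigma_S^2$.

\end{document}
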